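\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Linear Secure Multiplex Network Coding\\ against Adaptive Time-Varying Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}

\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
Matsumoto and Hayashi determined the capacity region of secure multiplex network coding when the eavesdropping matrix is statistically independent of the precoder. We remove this assumption for networks whose memory is small compared with the block length $m$. Over every finite field $\F_q$, one linear precoder achieves any given point of the region against all eavesdroppers who know it and adaptively choose the tapped links and the network code in each time slot. The network may be linear with $o(m)$ symbols of memory, or nonlinear with at most $(1-\epsilon)\log_q m$. For linear networks carrying $n$ symbols per slot and $q\geq 2mn$, an explicit Reed--Solomon precoder suffices. If moreover the network is memoryless and $m\geq 2n$, its worst-case leakage is exactly minimal, for every set of message symbols, among linear encoders required to work over all finite extensions of $\F_q$.
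\end{abstract}

\section{Introduction}\label{sec1}
In secure network coding \cite{caiyeung}, a sender Alice multicasts $n$ symbols per time slot through a coded network \cite{ahlswede}, while an eavesdropper Eve reads $\mu$ links. Hiding a single message costs $\mu$ random symbols per slot. When Alice has several independent messages, they can hide one another and this cost disappears. The idea is called secure multiplex coding for wiretap channels \cite{kobayashi}, and it underlies weakly and strongly secure network coding \cite{bhattad,harada}.

Matsumoto and Hayashi \cite{mh11} realized it by a random linear precoder acting on $m$ time slots. Their main theorem says that all message rates with $R_1+\cdots+R_T\leq n$ are achievable, while each collection $\I$ of messages leaks only at the unavoidable rate $\max\{0,\sum_{i\in\I}R_i-(n-\mu)\}$. It assumes that the matrix describing Eve's observation is independent of the precoder. Since the precoder is public, Eve has every reason to violate this assumption. The Markov inequality argument of \cite{mh11} preserves the optimal leakage rates if she chooses among $q^{o(m)}$ matrices. That covers an Eve who keeps the same links for the whole block, but one who changes links from slot to slot has exponentially many choices.

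A scheme is called universal if it does not depend on the network code. Other universal linear schemes also restrict changes of links. Those based on rank-metric codes \cite{silva09,silva11,kurihara} need Eve's matrix to be constant during a packet; under this condition Kurihara et~al.\ \cite{kurihara} protect $n$ message packets optimally with $m\geq 2n$. The same condition is used in the extension of \cite{mh11} to non-uniform messages \cite{mh17}, and within each shot of the multishot scheme \cite{mpk}. Shioji et~al.\ \cite{shioji} pointed out that packet fragmentation breaks the condition, and proved that the scheme of \cite{silva11} then loses perfect secrecy. For a single message in a linear network, Cheraghchi et~al.\ \cite{cds} protect against all linear observations by a nonlinear encoder.

We ask how much a linear precoder must leak to an Eve who knows it and changes her observation in every slot. Let $k$ be the number of symbols in a collection of messages, and call the leakage beyond $\max\{0,k-m(n-\mu)\}$ symbols the \emph{excess}. As in \cite{mh11}, messages are uniform and independent. For fixed $1\leq\mu<n$, our results differ from the works above as follows.
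\begin{itemize}
\item For every fixed $q$, the capacity theorem of \cite{mh11} holds against the worst adaptive Eve. The network may be linear with memory $o(m)$, a condition that linear encoders cannot weaken, or nonlinear with memory at most $(1-\epsilon)\log_q m$. For bounded memory the excess is $O(\sqrt m)$, and it is $O(1)$ for every collection whose rate differs from $n-\mu$ (Theorem \ref{thm:cap}).
\item For $q\geq 2mn$ and linear networks, an explicit precoder with quasi-linear complexity suffices (Theorem \ref{thm:rs}). In a memoryless network its leakage is at most the largest integer $\ell\leq\min\{k,m\mu\}$ with
\begin{equation}
\ell\,\bigl(\ell+m(n-\mu)-k\bigr)\leq m\mu(n-\mu).\label{eq:intro}
\end{equation}
\item For $m\geq 2n$, every linear encoder leaks at least this many symbols in some memoryless linear network over a finite extension of $\F_q$. So Eq.\ (\ref{eq:intro}) gives the exact optimum when universality includes the size of the field (Theorem \ref{thm:exact}).
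\item For linear networks with memory $o(m)$, a nonlinear step costing $o(m)$ symbols makes the leakage tend to zero for all collections of rate at most $n-\mu$ (Proposition \ref{prop:mask}).
\end{itemize}

The explicit precoder is the ramp secret sharing scheme of Nishiara and Takizawa \cite{nishiara}, with evaluation points in geometric progression. We analyze it by the folded Wronskian of Guruswami and Kopparty \cite{gk}, with the sharper root count of Brakensiek et~al.\ \cite{bcdz}. The latter paper also proves a converse for subspace designs over algebraically closed fields by Schubert varieties. Those bounds concern subspaces of dimension at most the folding parameter, which corresponds to our $n$. Here the dimension is unbounded, and the new step is to count windows that cross slot boundaries. The resulting inequality is analogous to the Pl\"ucker formula as used by Eisenbud and Harris \cite{eh}. For random precoders we use a moment bound of Pathegama and Barg \cite{pb}. Related uniformity results for random linear codes on product sets over prime fields appear in \cite{doron}.

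Section \ref{sec2} sets up the model. Section \ref{sec3} describes the two precoders, bounds their leakage, and proves the capacity theorem and the converses. Section \ref{sec4} states what remains open. Three proofs are deferred to the appendices.

\section{Preliminary}\label{sec2}
\subsection{Model of network coding}
Let $1\leq\mu<n$ and $N=mn$. Logarithms and entropies are to base $q$, and $x^+=\max\{0,x\}$. Alice has independent uniform messages $S_i\in\F_q^{k_i}$, $1\leq i\leq T$. She pads them with uniform symbols to a vector $S\in\F_q^N$ and sends $X=L^{-1}S$, where the nonsingular matrix $L$ is the \emph{precoder}. The part $X_t\in\F_q^n$ of $X=(X_1,\ldots,X_m)$ is sent in slot $t$. As in \cite{mh11}, the receivers are assumed to recover $X$.

For $J\subseteq\{1,\ldots,N\}$, let $S[J]$ be the corresponding subvector and $k=|J|$. Every collection $S_\I=(S_i:i\in\I)$ has this form. Our bounds hold for all $J$, so the precoder does not depend on the number or the sizes of the messages.

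\begin{definition}\label{def:eve}
A network with \emph{memory} $\nu$ has states $Y_t\in\F_q^\nu$, with $Y_0=0$. In slot $t$, Eve chooses a map $g_t:\F_q^n\times\F_q^\nu\to\F_q^\mu\times\F_q^\nu$ and observes $Z_t$, where
\[
(Z_t,Y_t)=g_t(X_t,Y_{t-1}).
\]
Her choice may depend on the precoder and on $Z_1,\ldots,Z_{t-1}$. Her total information is $Z=(Z_1,\ldots,Z_m,Y_m)$. In the \emph{linear model} the maps $g_t$ are linear. In the \emph{general model} they are arbitrary.
\end{definition}

The map $g_t$ describes both the coding at intermediate nodes and the tapped links. The state consists of all symbols stored in nodes or delayed on links. Revealing $Y_m$ accounts for anything Eve could read after the block. Randomized strategies need no separate treatment, because one can condition on Eve's randomness.

A possible value $z$ of $Z$ determines the maps $g_1,\ldots,g_m$ that Eve chose. By induction on $t$, we have $Z=z$ exactly when $X$ lies in the set $A_z$ of inputs on which these fixed maps output $z$. Hence $X$ is uniform on $A_z$ given $Z=z$. Put
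\begin{equation}
d(z)=k-H(S[J]\mid Z=z),\label{eq:d}
\end{equation}
so that $I(S[J];Z)=\E\, d(Z)$. In the linear model $A_z=\{x:B_zx=z\}$ for a matrix $B_z$ with $m\mu+\nu$ rows. The entropy of $S[J]$ is the same on all cosets of $\ker B_z$, and therefore
\begin{equation}
d(z)=I(S[J];B_zX).\label{eq:dlin}
\end{equation}
Reductions of this kind from adaptive to fixed attacks are known; see \cite{caihayashi}.

Our bounds are expressed by $\Delta=m(n-\mu)-\nu-k$ and
\[
\Phi(\delta,\Lambda)=\frac{\sqrt{\delta^2+4\Lambda}-\delta}{2}\qquad(\Lambda\geq0),
\]
the larger root of $x(x+\delta)=\Lambda$. The function $\Phi$ is nondecreasing in $\Lambda$, and it is nonincreasing and $1$-Lipschitz in $\delta$. From $\Phi(\delta,\Lambda)=(-\delta)^++\Phi(|\delta|,\Lambda)$ we get, for $\Lambda>0$,
\begin{equation}
\Phi(\Delta,\Lambda)\leq(k-m(n-\mu))^++\nu+\min\Bigl\{\sqrt\Lambda,\frac{\Lambda}{|\Delta|}\Bigr\}.\label{eq:phi}
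\end{equation}

\subsection{Total span of an eavesdropping matrix}
The \emph{start} and the \emph{end} of a nonzero vector are its first and last nonzero positions. Its \emph{span} is the end minus the start.

\begin{definition}
The \emph{total span} $\sigma(B)$ is the minimum sum of spans over all bases of the row space of $B$.
\end{definition}

We use a standard fact from trellis theory \cite{ks}: a minimizing basis has distinct starts and distinct ends. Indeed, if two vectors share a start or an end, subtracting a multiple of the shorter from the longer decreases the sum of spans.

\begin{lemma}\label{lem:span}
\begin{enumerate}
\item If $B=\diag(B_1,\ldots,B_m)$ with $\mu\times n$ blocks of rank $\mu$, then $\sigma(B)\leq m\mu(n-\mu)$.
\item In the linear model, $\sigma(B_z)\leq N(\nu+n/4)$.
\item At most $q^{2s+2N}$ subspaces of $\F_q^N$ have total span at most $s$.
\end{enumerate}
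\end{lemma}

\noindent\emph{Proof.}
1) In each block, the sum of $\mu$ distinct ends minus the sum of $\mu$ distinct starts is at most $\mu(n-\mu)$.

2) Take a minimizing basis of the row space $E$. Let $s_c$ count its vectors with start $\leq c<$ end. Then $\sigma(B_z)=\sum_cs_c$ and $|s_{c+1}-s_c|\leq1$. Let $E^-$ and $E^+$ consist of the vectors of $E$ supported in $[1,c]$ and in $[c+1,N]$, respectively. Since starts and ends are distinct, each of these spaces is spanned by the basis vectors it contains. Thus $s_c=\dim E/(E^-+E^+)$.

Let $c=tn$. The rows giving $Z_1,\ldots,Z_t$ lie in $E^-$. The other rows depend on $X_1,\ldots,X_t$ only through $Y_t$, so their span meets $E^+$ in codimension at most $\nu$. Hence $s_{tn}\leq\nu$, and $s_{tn+i}\leq\nu+\min\{i,n-i\}$ for $0\leq i<n$. Summing gives the bound.

3) There are at most $2^N$ sets of starts and $2^{s+N}$ lists of spans. After scaling each leading entry to $1$, there are at most $q^s$ choices of the remaining entries. \qed

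\section{Construction of secure multiplex network coding against adaptive eavesdroppers}\label{sec3}
\subsection{Privacy amplification theorem with a quadratic tail}
The privacy amplification theorem of \cite{mh11} controls exponential moments of the leakage of order $\rho\leq1$. A failure probability $q^{-\Lambda}$ can then cost $\Lambda$ symbols of excess. Higher moments reduce the cost to at most $\sqrt\Lambda+1$.

\begin{theorem}\label{thm:pa}
Let $X$ be uniform on a set $A\subseteq\F_q^N$ of size $q^h$, and let $F$ be uniform on the $k\times N$ matrices of rank $k$. For every $\Lambda>0$, with probability at least $1-q^{1/4-\Lambda}$ the realization $f$ of $F$ satisfies
\[
k-H(fX)\leq\Phi(h-k,\Lambda)+1.
\]
\end{theorem}
The proof is in Appendix \ref{app:pa}.

\subsection{Description of the proposed schemes}
The \emph{random precoder} is that of \cite{mh11}. The matrix $L$ is drawn once, uniformly among nonsingular matrices, and is then fixed and published.

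The \emph{Reed--Solomon precoder} requires $q\geq2N$. Let $\gamma$ generate $\F_q^*$, and choose distinct $y_1,\ldots,y_N\in\F_q\setminus\{\gamma,\ldots,\gamma^N\}$. Alice finds the polynomial $f$ of degree less than $N$ with $S=(f(y_1),\ldots,f(y_N))$ and sends
\[
X=(f(\gamma),f(\gamma^2),\ldots,f(\gamma^N))
\]
in this order. Encoding and decoding each consist of one interpolation and one multipoint evaluation, so they take $N(\ln N)^{O(1)}$ field operations.

The same matrix can be used over a finite extension $K$ of $\F_q$. In that case the messages are uniform over $K$, Definition \ref{def:eve} is read over $K$, and logarithms are to base $|K|$.

\subsection{Security analysis of the proposed schemes}
\begin{theorem}\label{thm:random}
Let $q$ be any prime power, and put
\[
\Lambda=\begin{cases}N(2\nu+n/2+6)&\text{in the linear model},\\ m(\nu+1)q^{n+\nu}+3N&\text{in the general model}.\end{cases}
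\]
With probability at least $1-q^{-N}$, the random precoder satisfies
\[
I(S[J];Z)\leq\Phi(\Delta,\Lambda)+3
\]
for all $J$ and all strategies of Eve in that model. In the linear model it then also satisfies $d(z)\leq\Phi(\Delta,\Lambda)+1$ for every $z$.
\end{theorem}

\noindent\emph{Proof.}
Let $\mathcal A$ be the family of all sets $A_z$ arising from any strategy. It does not depend on $L$. We claim that $\log|\mathcal A|\leq\Lambda-3N$. In the linear model this follows from parts 2 and 3 of Lemma \ref{lem:span}, because a subspace has at most $q^N$ cosets. In the general model, $A_z$ is determined by $m$ tables. The $t$-th table assigns to each pair $(x_t,y_{t-1})$ either the next state or a mark saying that the output disagrees with $z$. Hence $|\mathcal A|\leq(q^\nu+1)^{mq^{n+\nu}}$, which proves the claim.

The rows of $L$ indexed by $J$ form a uniform matrix of rank $k$. Apply Theorem \ref{thm:pa} to every pair $(J,A)$ with $A\in\mathcal A$. Except with probability $2^N|\mathcal A|q^{1/4-\Lambda}\leq q^{-N}$, we obtain
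\[
d(z)\leq\Phi(h_z-k,\Lambda)+1,\qquad h_z=\log|A_z|,
\]
for all $J$, all strategies and all $z$.

Put $h_0=N-m\mu-\nu$, so that $\Delta=h_0-k$. In the linear model $h_z\geq h_0$, which gives the pointwise bound. In either model $Z$ takes at most $q^{N-h_0}$ values, so $\Pr[h_Z\leq h_0-a]\leq q^{-a}$. Thus $\E(h_0-h_Z)^+\leq1/\ln q<2$. The monotonicity and the Lipschitz property of $\Phi$ finish the proof. \qed

\begin{remark}
The same union bound gives excess $o(m)$ simultaneously for any prescribed family of $q^{o(m^2)}$ eavesdropping matrices of rank at most $m\mu$, compared with $q^{o(m)}$ by the argument of \cite{mh11}. Since the precoder is unchanged, it also keeps the guarantees of \cite{mh11} for arbitrary matrices independent of $L$.
\end{remark}

For the explicit precoder, the product of what Eve learns and what remains undetermined is bounded by the total span.

\begin{theorem}\label{thm:rs}
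Let $q\geq2N$, and use the Reed--Solomon precoder over any finite extension $K$ of $\F_q$. For every $J$ and every matrix $B$ over $K$ with $N$ columns,
\begin{equation}
I(S[J];BX)\cdot H(X\mid S[J],BX)\leq\sigma(B).\label{eq:product}
\end{equation}
For every strategy in the linear model, $d(z)$ and hence $I(S[J];Z)$ are at most $\Phi(\Delta,N(\nu+n/4))$. If $\nu=0$, they are at most
\[
\ell^*(k)=\min\bigl\{k,\ m\mu,\ \lfloor\Phi(m(n-\mu)-k,\,m\mu(n-\mu))\rfloor\bigr\}.
\]
\end{theorem}

\noindent\emph{Proof.}
Let $r$ be the rank of $B$, and let $\ell$ and $j$ be the first and second factors in Eq.\ (\ref{eq:product}). Since $H(S[J],BX)=N-j$,
\begin{equation}
\ell=k+r-N+j.\label{eq:lj}
\end{equation}
Put $g(x)=\prod_{u\in J}(x-y_u)$. Then $j$ is the dimension of the space $P$ of polynomials $p\in K[x]$ of degree less than $N-k$ such that
\begin{equation}
\sum_{u=1}^Nw_u\,g(\gamma^u)\,p(\gamma^u)=0\label{eq:relation}
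\end{equation}
for every $w$ in the row space of $B$. We may assume $j\geq1$. For a basis $p_1,\ldots,p_j$ of $P$, define
\[
W(x)=\bigl[p_a(\gamma^ix)\bigr]_{0\leq i<j,\ 1\leq a\leq j},\qquad D(x)=\det W(x).
\]
A change of basis multiplies $D$ by a nonzero constant. We count the nonzero roots of $D$ in two ways.

Choose monic $p_a$ of distinct degrees $d_a$. The coefficient of $x^{\sum d_a}$ in $D$ is the Vandermonde determinant of the distinct elements $\gamma^{d_a}$. Thus $D\neq0$ and $\deg D\leq j(N-k)-j(j+1)/2$. A basis with distinct orders of vanishing at $0$ shows that $x^{j(j-1)/2}$ divides $D$. So $D$ has at most $j(N-k-j)$ nonzero roots, counted with multiplicity.

Next take a basis of the row space of $B$ attaining $\sigma(B)$, and set $w_u=0$ for $u\notin[1,N]$. For $2-j\leq s\leq N$, let $c_s$ count the basis vectors supported in the window $[s,s+j-1]$. By Eq.\ (\ref{eq:relation}), each such $w$ gives a left null vector $(w_{s+i}\,g(\gamma^{s+i}))_{0\leq i<j}$ of $W(\gamma^s)$. These null vectors are independent, because $g(\gamma^u)\neq0$ for $1\leq u\leq N$. After constant row operations, $c_s$ rows of $W(x)$ vanish at $\gamma^s$. Hence $(x-\gamma^s)^{c_s}$ divides $D$.

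The points $\gamma^s$ are distinct, since there are $N+j-1\leq q-1$ consecutive exponents. A vector of span $\lambda$ lies in $(j-\lambda)^+$ windows. Therefore
\[
jr-\sigma(B)\leq\sum_sc_s\leq j(N-k-j).
\]
By Eq.\ (\ref{eq:lj}), this is Eq.\ (\ref{eq:product}).

It follows that $\ell\leq\Phi(N-k-r,\sigma(B))$. Apply this to $B_z$, using Eq.\ (\ref{eq:dlin}), $r\leq m\mu+\nu$ and part 2 of Lemma \ref{lem:span}. When $\nu=0$, the matrix $B_z$ is block diagonal. Enlarging the row space of each block to dimension $\mu$ cannot decrease $\ell$, and part 1 of Lemma \ref{lem:span} then applies. Finally, $\ell$ is an integer not exceeding $k$ or $m\mu$. \qed

\begin{remark}
Take $q=2^{16}$, $n=10$, $\mu=3$, $m=1000$ and $\nu=0$. Eve adaptively reads $3000$ symbols in the linear model. She learns at most $4$ symbols about any $2000$ message symbols, at most $20$ about any $6000$, and at most $144$ about any $7000$.
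\end{remark}

\subsection{Capacity consideration of the proposed schemes}
The converses apply to a class wider than precoders. A \emph{linear encoder} sends a linear function $X\in\F_q^N$ of the messages and of independent uniform symbols, from which the messages can be recovered. Recovery is then linear. For a given set of $k$ message symbols we can thus write $S[J]=GX$, and we let $C$ be the row space of $G$, which has dimension $k$. If $B$ has row space $V$, then
\begin{equation}
I(S[J];BX)\geq\dim(C\cap V).\label{eq:cap}
\end{equation}

The following definition is that of \cite{mh11}, restricted to linear encoders and with the worst strategy in place of an independent random matrix.

\begin{definition}
Fix $q,n,\mu,T$, one of the two models, and a sequence of memories $\nu=\nu_m$. A tuple $(R_1,\ldots,R_T)$ of nonnegative rates is \emph{achievable against adaptive eavesdropping} if there is a sequence of linear encoders with $\liminf_mk_i/m\geq R_i$ for all $i$ and
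\[
\limsup_{m\to\infty}\ \max_{\text{strategies}}\frac{I(S_\I;Z)}{m}\leq\Bigl(\sum_{i\in\I}R_i-(n-\mu)\Bigr)^+
\]
for every nonempty $\I\subseteq\{1,\ldots,T\}$.
\end{definition}

\begin{theorem}\label{thm:cap}
Consider the linear model with $\nu=o(m)$, or the general model with $\nu\leq(1-\epsilon)\log m$ for a fixed $\epsilon>0$. A tuple of nonnegative rates is achievable against adaptive eavesdropping if and only if
\[
\sum_{i=1}^TR_i\leq n.
\]
If $\nu$ is bounded, it is achieved with excess $O(\sqrt m)$ for every $\I$, and with excess $O(1)$ whenever $\sum_{i\in\I}R_i\neq n-\mu$.

If instead $\limsup_m\nu/m>0$, no tuple with $0<R_1\leq n-\mu$ is achievable in either model.
\end{theorem}

\noindent\emph{Proof.}
Recoverability forces $\sum_ik_i\leq N$, so the condition is necessary. For sufficiency take $k_i=\lfloor mR_i\rfloor$ and a precoder satisfying Theorem \ref{thm:random}. In both cases $\nu=o(m)$ and $\Lambda=o(m^2)$, so Eq.\ (\ref{eq:phi}) gives excess $o(m)$. For bounded $\nu$ we have $\Lambda=O(m)$, and $|\Delta|$ grows linearly unless $\sum_{i\in\I}R_i=n-\mu$. Equation (\ref{eq:phi}) then gives the two refined bounds.

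For the last statement let $S[J]=S_1$ and $w=\lfloor k_1/(n+\mu)\rfloor$. The vectors of $C$ vanishing on the last $w$ slots form a space of dimension at least $k_1-nw\geq\mu w$. The network can accumulate the values of $\min\{\nu,\mu w\}$ independent such functionals in its state, and output them in the last $w$ slots. This leakage is not $o(m)$. \qed

We next determine the optimal leakage at finite block length.

\begin{theorem}\label{thm:exact}
Let $m\geq2n$. For every linear encoder over $\F_q$ and every set of $k$ message symbols, there are a finite extension $K$ of $\F_q$ and $B_1,\ldots,B_m\in K^{\mu\times n}$ such that, when the encoder is used over $K$,
\[
I(S[J];B_1X_1,\ldots,B_mX_m)\geq\ell^*(k).
\]
Consequently, for $q\geq2N$, the minimum over linear encoders of the maximum leakage over finite extensions $K$ and strategies in the memoryless linear model equals $\ell^*(k)$. The Reed--Solomon precoder attains it for all $J$ simultaneously.
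\end{theorem}

The lower bound is proved in Appendix \ref{app:exact}, and the consequence follows from Theorem \ref{thm:rs}. Without field extensions we have the following bounds, proved in Appendix \ref{app:ground}.

\begin{proposition}\label{prop:ground}
Fix $q,n,\mu$, and consider the memoryless linear model over $\F_q$ itself and a given set of $k$ message symbols.
\begin{enumerate}
\item Every linear encoder has worst-case leakage at least $\min\{k,\mu\}$, and $\Omega(\log m)$ if $k=m(n-\mu)$.
\item If $k=m(n-\mu)$, the random precoder has worst-case leakage $\Theta(\sqrt m)$ with probability tending to $1$.
\end{enumerate}
\end{proposition}

So the vanishing leakage that \cite{mh11} obtains below rate $n-\mu$ is impossible for linear encoders in our model. It can be restored by masking with a small-bias sequence, a device from entropic security \cite{ds}. We use the sequence of \cite{aghp}.

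\begin{proposition}\label{prop:mask}
Consider the linear model with $\nu=o(m)$, and positive rates with $\sum_iR_i\leq n$. Take a precoder satisfying Theorem \ref{thm:random}, or the Reed--Solomon precoder with $q\geq 2N$. After an explicit nonlinear preprocessing, it carries uniform messages $M_i$ of $mR_i-o(m)$ symbols with excess $o(m)$ for every collection. Moreover, $I(M_\I;Z)\to0$ uniformly over strategies whenever $\sum_{i\in\I}R_i\leq n-\mu$.
\end{proposition}

\noindent\emph{Proof.}
Put $k_i=\lfloor mR_i\rfloor$ and $\ell_0=\nu+\sqrt\Lambda+1$, with $\Lambda$ as in Theorem \ref{thm:random}. Put $a=\lceil\ell_0+\sqrt m\rceil=o(m)$, and let $M_i$ have $k_i-2a$ symbols. Draw $U_i,V_i$ independently and uniformly from $\F_{q^a}$, and set
\[
S_i=\bigl(U_i,\ V_i,\ (M_{i,u}+\Tr(V_iU_i^u))_{1\leq u\leq k_i-2a}\bigr),
\]
where $\Tr$ is the trace to $\F_q$. The $S_i$ are uniform and independent, and $M_i$ is a function of $S_i$. This gives the bound on the excess.

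Given $M_i$, a nonzero linear functional of $S_i$ is a constant plus $\Tr(\alpha U_i+V_i\,p(U_i))$, where $\deg p<N$ and $(\alpha,p)\neq(0,0)$. Averaging first over $V_i$ shows that every nontrivial additive character of $S_i$ has conditional mean at most $Nq^{-a}$ in absolute value. By independence, the same holds for $S_\I$ given $M_\I$.

Suppose $\sum_{i\in\I}R_i\leq n-\mu$. Given $Z=z$, the vector $S_\I$ is uniform on an affine subspace $A$ of codimension $d(z)\leq\ell_0$. Expanding the indicator of $A$ in characters gives
\begin{align*}
\frac{\Pr[M_\I=w\mid Z=z]}{\Pr[M_\I=w]}&=q^{d(z)}\Pr[S_\I\in A\mid M_\I=w]\\
&\leq1+Nq^{\ell_0-a}.
\end{align*}
Hence $I(M_\I;Z)\leq\log(1+Nq^{-\sqrt m})\to0$. \qed

\section{Conclusion}\label{sec4}
For networks with small memory, the capacity theorem of \cite{mh11} does not need independence between the precoder and the eavesdropper, nor does it need the network to be linear. For memoryless linear networks with $m\geq2n$ and $q\geq2mn$, we found the exact optimal leakage of linear encoders that work over all finite extension fields, together with an explicit precoder attaining it.

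We have not determined the optimum when Eve is confined to $\F_q$ itself. At rate $n-\mu$ it lies between $\Omega(\log m)$ and $O(\sqrt m)$. Also, for $q<2mn$ our construction is probabilistic.

\appendices
\section{Proof of Theorem \ref{thm:pa}}\label{app:pa}
The moment bound below is a version of \cite[Theorem 3.3]{pb} for uniform sources, and we include its short proof. Put $\delta=h-k$, let $\rho\geq1$ be an integer, and let $X^{(0)},\ldots,X^{(\rho)}$ be independent copies of $X$. By Jensen's inequality,
\[
q^{-\rho H(fX)}\leq\Pr\bigl[f(X^{(i)}-X^{(0)})=0\text{ for }1\leq i\leq\rho\bigr].
\]
If the $\rho$ differences have rank $\rho-a$, then some $a$ of them lie in the span of the others. Conditioning on $X^{(0)}$ and those others shows that this has probability at most $\binom\rho aq^{a(\rho-a-h)}$. A fixed subspace of dimension $e\leq N-k$ lies in $\ker F$ with probability
\[
\prod_{i=0}^{e-1}\frac{q^{N-k}-q^i}{q^N-q^i}\leq q^{-ke},
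\]
and a larger one never does. Consequently
\[
\E_f\,q^{\rho(k-H(fX))}\leq\sum_{a=0}^\rho\binom\rho aq^{a(\rho-a-\delta)}\leq q^{\rho+(\rho-\delta)^2/4}.
\]
Let $\varphi=\Phi(\delta,\Lambda)$ and $\rho_0=\delta+2\varphi>0$. By the Markov inequality, the probability that $k-H(fX)>\varphi+1$ is at most
\[
q^{(\rho-\delta)^2/4-\rho\varphi}=q^{(\rho-\rho_0)^2/4-\Lambda}.
\]
Take $\rho=\lceil\rho_0\rceil$. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Put $b=n-\mu$. Write $(b^\mu)$ for the partition with $\mu$ parts equal to $b$. Let $s_\lambda$ be the Schur function, and let $c^\lambda_{\lambda^1\cdots\lambda^m}\geq0$ be the coefficient of $s_\lambda$ in $s_{\lambda^1}\cdots s_{\lambda^m}$. We use the following published results.

\begin{itemize}
\item \emph{Thom--Porteous formula} \cite[Theorem 14.4]{fultonIT}. Let $\mathcal E\to\mathcal F$ be a map of vector bundles of ranks $e$ and $f$ on a nonsingular variety over an algebraically closed field, and let $0\leq r<\min\{e,f\}$. If the map has rank greater than $r$ at every point, then $\det[c_{f-r+v-u}(\mathcal F-\mathcal E)]_{1\leq u,v\leq e-r}=0$ in the Chow ring.
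\item \emph{Giambelli's formula and the basis theorem} \cite[Section 14.7]{fultonIT}. Let $\mathcal Q$ be the quotient bundle on the Grassmannian of $\mu$-dimensional subspaces of an $n$-dimensional space. The classes $\Omega_\lambda=\det[c_{\lambda_u+v-u}(\mathcal Q)]$ with $\lambda\subseteq(b^\mu)$ form a basis of the Chow ring, and $\Omega_\lambda=0$ for all other $\lambda$. On a product of Grassmannians, the products of these classes form a basis.
\item \emph{Klyachko--Knutson--Tao theorem} \cite{klyachko,kt}; see \cite{fultonBAMS} for any number of summands. For partitions with at most $\ell$ parts, $c^\lambda_{\lambda^1\cdots\lambda^m}>0$ if and only if there are Hermitian $\ell\times\ell$ matrices with spectra $\lambda^1,\ldots,\lambda^m$ whose sum has spectrum $\lambda$.
\end{itemize}

Let $\mathcal G$ be the product of $m$ copies of this Grassmannian over the algebraic closure $\overline{\F}_q$. Let $\mathcal V_t$ and $\mathcal Q_t$ be the tautological subbundle and quotient bundle of the $t$-th factor. Define a ring homomorphism $\psi$ from symmetric functions to the Chow ring of $\mathcal G$ by sending the complete symmetric function of degree $i$ to $c_i(\bigoplus_t\mathcal Q_t)$. The Jacobi--Trudi identity and the coproduct formula for Schur functions give
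\begin{equation}
\psi(s_\lambda)=\sum_{\lambda^1,\ldots,\lambda^m\subseteq(b^\mu)}c^\lambda_{\lambda^1\cdots\lambda^m}\,\Omega_{\lambda^1}\times\cdots\times\Omega_{\lambda^m}.\label{eq:psi}
\end{equation}

\begin{lemma}\label{lem:nonzero}
Let $m\geq2n$, $1\leq\ell\leq m\mu$, $1\leq j\leq mb$ and $\ell j\leq m\mu b$. Then $\psi(s_{(j^\ell)})\neq0$.
\end{lemma}

\noindent\emph{Proof of Theorem \ref{thm:exact}.}
Put $\ell=\ell^*(k)$ and $j=\ell+mb-k$. We have $(k-mb)^+\leq\ell\leq\Phi(mb-k,m\mu b)$, so $j\geq0$ and $\ell j\leq m\mu b$. Also $\ell\leq m\mu$, and $j\leq mb$ because $\ell\leq k$.

By Eq.\ (\ref{eq:cap}), it suffices to find $\mu$-dimensional spaces $V_t$ with $\dim(C\cap\bigoplus_tV_t)\geq\ell$. If $\ell=0$ or $j=0$, any choice works by counting dimensions. Otherwise extend $C$ to $\overline{\F}_q$, and consider the map from $\mathcal E=\bigoplus_t\mathcal V_t$ to the trivial bundle $\mathcal F$ on $\mathcal G$ with fiber $\overline{\F}_q^N/C$. Take $r=m\mu-\ell$. Then $e-r=\ell$, $f-r=j$ and $c(\mathcal F-\mathcal E)=\prod_tc(\mathcal Q_t)$. The Thom--Porteous determinant is therefore $\psi(s_{(j^\ell)})$, which is nonzero by Lemma \ref{lem:nonzero}. Hence at some point $(V_1,\ldots,V_m)$ the kernel $C\cap\bigoplus_tV_t$ has dimension at least $\ell$. This point is defined over a finite extension $K$ of $\F_q$. \qed

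\noindent\emph{Proof of Lemma \ref{lem:nonzero}.}
By Eq.\ (\ref{eq:psi}), the claim is that some coefficient $c^{(j^\ell)}_{\lambda^1\cdots\lambda^m}$ with all $\lambda^t\subseteq(b^\mu)$ is positive. Transposing all partitions preserves these coefficients and exchanges $(\ell,\mu)$ with $(j,b)$. We may thus assume $\ell/\mu\leq j/b$, which implies $\ell\leq\mu\sqrt m$.

It suffices to find $\lambda\supseteq(j^\ell)$ such that $s_\lambda$ occurs in $s_{(b^\mu)}^m$. Indeed, $\psi(s_\lambda)\neq0$ in that case, and $s_\lambda$ occurs in $s_{(j^\ell)}s_{(1)}^{|\lambda|-\ell j}$ by Pieri's rule. All coefficients in Eq.\ (\ref{eq:psi}) are nonnegative, so $\psi$ does not annihilate this product.

If $\ell\leq\mu$, take $\lambda=((mb)^\mu)$. It occurs because $s_{(b^\mu)}^m=s_\lambda$ in $\mu$ variables.

Suppose $\ell\geq\mu+1$. Let $\lambda$ divide $m\mu b$ into $\ell$ parts that are as equal as possible. Every part is at least $j$. Since $m\geq2n$,
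\[
2\leq\sqrt m\leq\frac{m\mu}{\ell}\leq m-\frac m{\mu+1}\leq m-2.
\]
The numbers $2b$ and $(m-2)b$ are integers, so $x_i=\lambda_i/b$ lies in $[2,m-2]$ for every $i$.

We construct the Hermitian matrices by the spectral tetris method for fusion frames \cite{casazza}; see \cite{blr} for the relation between such frames and the coefficients $c^\lambda_{\lambda^1\cdots\lambda^m}$. Write $x_1+\cdots+x_i=a_i+\theta_i$ with an integer $a_i$ and $0\leq\theta_i<1$. Then $a_0=0$, $a_\ell=m\mu$ and $2\leq a_i-a_{i-1}\leq m-2$. Let $e_1,\ldots,e_\ell$ be the standard basis of $\mathbf R^\ell$. Define unit vectors $v_1,\ldots,v_{m\mu}$ as follows. For $1\leq i<\ell$, let $v_{a_i+1}$ and $v_{a_i+2}$ be
\[
\sqrt{\theta_i/2}\;e_i\pm\sqrt{1-\theta_i/2}\;e_{i+1}.
\]
For $1\leq i\leq\ell$ and every remaining $u\in(a_{i-1},a_i]$, let $v_u=e_i$. The off-diagonal terms of each pair cancel, and $\sum_uv_uv_u^{\mathsf T}=\diag(x_1,\ldots,x_\ell)$.

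The vectors with nonzero $i$-th coordinate have indices in $(a_{i-1},a_i+2]$, which contains at most $m$ integers. So vectors with distinct indices congruent modulo $m$ have disjoint supports. For $1\leq t\leq m$, the matrix
\[
P_t=\sum_{u\equiv t\ (\mathrm{mod}\ m)}v_uv_u^{\mathsf T}
\]
is therefore an orthogonal projection of rank $\mu$. The matrices $bP_t$ have spectrum $(b^\mu)$, padded with zeros, and their sum has spectrum $\lambda$. By the Klyachko--Knutson--Tao theorem, $s_\lambda$ occurs in $s_{(b^\mu)}^m$. \qed

\section{Proof of Proposition \ref{prop:ground}}\label{app:ground}
We again put $b=n-\mu$ and choose $\mu$-dimensional spaces $V_t\subseteq\F_q^n$ so that $C\cap\bigoplus_tV_t$ is large.

1) Take $\min\{k,\mu\}$ independent vectors of $C$, and let $V_t$ contain their components in slot $t$. This proves the first bound.

Now let $k=mb$ and $m_i=\lfloor m/(2n)^i\rfloor$. Suppose that $V_t$ has been chosen for $t>m_i$. Suppose also that we have $i$ independent vectors of $C$ whose components vanish for $t\leq m_i$ and lie in $V_t$ for $t>m_i$. This holds for $i=0$. The vectors $w\in C$ with $w_t=0$ for $t\leq m_{i+1}$ and $w_t\in V_t$ for $t>m_i$ form a space of dimension at least
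\[
mb-b(m-m_i)-nm_{i+1}\geq m_i/2.
\]
If $m_i>2i$, one such $w$ is independent of the previous vectors. Choosing $V_t\ni w_t$ for $m_{i+1}<t\leq m_i$ completes the step. The process continues for $\Omega(\log m)$ steps.

2) The upper bound is Theorem \ref{thm:random}. For the lower bound put $M=m\mu$. We may take $C$ to be the kernel of a uniform $M\times N$ matrix, since that matrix has full rank with probability $1-o(1)$ and its kernel is then uniform. A fixed subspace of dimension $e$ lies in $C$ with probability $q^{-eM}$.

Allow two distinct choices of $V_t$ in each slot. The Gilbert--Varshamov bound gives a family of at least $2^{m/6}$ spaces $V=\bigoplus_tV_t$, any two of which differ in at least $m/4$ slots. Let $\ell$ be the largest integer with $q^{\ell^2}\leq2^{m/12}$, and let $\xi_V$ count the $\ell$-dimensional subspaces of $C\cap V$.

A space of dimension $e$ has between $q^{i(e-i)}$ and $4q^{i(e-i)}$ subspaces of dimension $i\leq e$. Hence $\E\xi_V\geq q^{-\ell^2}$. For two subspaces with zero intersection, the events of lying in $C$ are independent. Counting the other pairs by the dimension $i$ of their intersection gives, with $e=\dim(V\cap V')$,
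\begin{align*}
\mathrm{Cov}(\xi_V,\xi_{V'})&\leq64\sum_{i=1}^\ell q^{i(e-i)+2(\ell-i)(M-\ell)-(2\ell-i)M}\\
&=64\,q^{-2\ell^2}\sum_{i=1}^\ell q^{i(e-M+2\ell-i)}.
\end{align*}
For $V\neq V'$ we have $e\leq M-m/4$, and the last sum is $o(1)$ uniformly. For $V=V'$ it is $O(q^{\ell^2})$. Thus $\xi=\sum_V\xi_V$ satisfies $\mathrm{Var}\,\xi/(\E\xi)^2\leq o(1)+O(2^{-m/12})$. By Chebyshev's inequality, with probability tending to $1$ some $V$ has $\dim(C\cap V)\geq\ell=\Omega(\sqrt m)$. \qed

\end{document}
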